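\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\hL}{\widehat L}
\newcommand{\hb}{\widehat b}
\newcommand{\hc}{\widehat c}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
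\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\sg}{\mathsf g}
\newcommand{\pp}{\mathsf p}

\title{First-Order Convergence of Markov Equilibria for\\
Time-Inconsistent Elliptic Diffusions\\ with Binding Control Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare a time-inconsistent control problem for a uniformly elliptic
diffusion with the games obtained by holding actions fixed on a uniform grid
of mesh $h$. The data are bounded and smooth, and both drift and volatility
are controlled. Desmettre proved first-order convergence to a very smooth
equilibrium with a strongly concave Hamiltonian and controls uniformly
interior to a convex action set. We prove uniform $O(h)$ bounds for policies,
values and continuation functions on an arbitrary compact action set, where
constraints may bind. We assume that the equilibrium system has a classical
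$C^{2+\beta}$ solution whose Hamiltonian falls off quadratically from its
maximum. The bounds hold for every Markov subgame-perfect equilibrium of the
grid game. The one-step residual may be as large as $h^{3/2}$. First order is
recovered by summing the residuals against frozen Gaussian kernels, where
their leading part telescopes. Examples show that the order is exact, that the
continuation error need not be differentiable, and that quadratic growth
cannot be replaced by growth of any higher order.
\end{abstract}

\section{Introduction}

\subsection{Motivation and the role of constraints}

An agent whose criterion depends on the current date and state, or nonlinearly
on expectations, will generally wish to revise an earlier plan. Since Strotz
\cite{Strotz}, such an agent has been modelled as a sequence of players. On a
time grid their game is solved backwards \cite{BM}. In continuous time,
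Bj\"ork, Khapko and Murgoci (BKM) \cite{BKM} describe equilibria by an extended
HJB system, which they motivate by letting the mesh tend to zero.

Desmettre \cite{D} justified this limit, with rate $O(h)$ and with controlled
volatility, for the criterion
\begin{equation}\label{eq:BKM}
 \E_{t,x}[F(x,X_T)]+G\bigl(x,\E_{t,x}[X_T]\bigr).
\end{equation}
That theorem requires a convex action set, a strongly concave Hamiltonian,
continuation functions of class $C^{6+\beta}$ in the state, and an equilibrium
control at a positive distance from the boundary of the action set.

The last requirement excludes a short-selling ban or a leverage limit that is
ever active. Removing it raises three difficulties. The first-order condition,
on which the stability proof in \cite{D} rests, becomes an inequality. The
equilibrium update is no longer differentiable. Finally, the feedback typically
has a kink where a constraint becomes active, and the one-step residual there
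can be of order $h^{3/2}$. Adding up the residuals then gives only $O(\sqrt h)$.
We show that the error is nevertheless $O(h)$, uniformly in the state, even for
the policies.

\subsection{Relation to the literature and contributions}

Grid limits for mean--variance problems were obtained by Czichowsky \cite{Cz}
and, under a short-selling ban, by Bensoussan, Wong, Yam and Yung \cite{BWYY}.
Yong \cite{Yong} and Nguwi--Privault \cite{NP} treat nonlinear models with
uncontrolled volatility. For finite-state chains, Dong, Wang and Zhou
\cite{DWZ} bound the continuous-time incentive to deviate from a grid
equilibrium. They allow constraints, but do not estimate the distance to a
continuous equilibrium. For time-consistent and possibly degenerate problems,
\cite{Kr99,JPR} give rates for the value under piecewise constant controls. The
loss of order described above is familiar from the Euler scheme, whose usual
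weak error bound for $\gamma$-H\"older coefficients is $h^{\gamma/2}$
\cite{MP,KM}.

On the PDE side, Lei--Pun \cite{LP} prove local well-posedness of nonlocal
equilibrium equations. L\"u, Ma and Wang \cite{LMW} prove global well-posedness,
with constraints, when preferences depend on the initial time only. They show
that the feedback and the Hessian of the value are Lipschitz, although the
continuation functions may lack a bounded third derivative.
Proposition~\ref{prop:reg} below is a counterpart of their regularity result
for our criterion. Like theirs, its proof differentiates the equation with the
optimal action held fixed.

Our main result is Theorem~\ref{thm:main}. For bounded smooth uniformly elliptic
data, it gives the policy and value rates of \cite{D} without interiority,
convexity or concavity. It needs a $C^{2+\beta}$ solution and quadratic growth
of the Hamiltonian, and it covers running rewards and dependence on the initial
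time. The continuation functions converge at order $h$ uniformly, and in the
Lipschitz sense at distances above $\sqrt h$. The $C^{2+\beta}$ estimate of
\cite{D} is false in this generality (Example~\ref{ex:sharp}). Combined with
\cite{LMW}, the theorem gives convergence on every horizon, with no existence
hypothesis, for a class of strongly concave problems with time-dependent
preferences (Corollary~\ref{cor:global}).

We take from \cite{D} the observation that a change of action has no
first-order effect on the combination of continuation values that the current
player cares about. Here it is derived from two optimality inequalities, by the
standard quadratic-growth argument of parametric optimization \cite{BS}. The
stability estimate (Proposition~\ref{prop:stab}) uses a norm adapted to this
combination and requires no regularity of the grid policies. The main new
estimate is Proposition~\ref{prop:cons}, which bounds the accumulated residual
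by $Ch$. It compares the residual near each point with a quadrature error for
one frozen action. Local comparison with a family of frozen problems is used in
a similar spirit by Otto--Weber \cite{OW} for quasilinear SPDEs.

\section{Continuous and discrete equilibrium problems}

\subsection{The continuous problem}

Let $Q=[0,T]\times\R^d$ and let $A\subset\R^m$ be the action set. The state
follows
\[
 \dd X_s=b(s,X_s,a_s)\dd s+\sigma(s,X_s,a_s)\dd W_s,\qquad c=\sigma\sigma^\top .
\]
Only the law of $X$ matters, so we take $\sigma=c^{1/2}$. For $a\in A$ put
$L^a=b(\cdot,a)\cdot D+\frac12c(\cdot,a):D^2$, where the colon is the trace
pairing. Let $E$ be a real Banach space. Given $\Phi:\R^d\to E$,
$\ell:Q\times A\to E$ and $\Psi:Q\times E\to\R$, the player at $(t,x)$ maximizes
\begin{equation}\label{eq:J}
 \Psi\Bigl(t,x,\ \E_{t,x}\Bigl[\Phi(X_T)+\int_t^T\ell(s,X_s,a_s)\dd s\Bigr]\Bigr).
\end{equation}
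Write $\Psi'\in E^*$ for the derivative of $\Psi$ in its last argument. For a
continuation function $u:Q\to E$ and $\bx=(t,x)\in Q$, define
\begin{gather*}
 \Lambda(\bx,a)=\partial_tu(\bx)+L^au(\bx)+\ell(\bx,a),\qquad
 w(\bx)=\Psi'(\bx,u(\bx)),\\
 \cH(\bx,a)=w(\bx)\Lambda(\bx,a),\qquad V(\bx)=\Psi(\bx,u(\bx)).
\end{gather*}
The equilibrium system for $u$ and a feedback $\ha:Q\to A$ is
\begin{equation}\label{eq:system}
 \Lambda(\bx,\ha(\bx))=0,\qquad u(T,\cdot)=\Phi,\qquad
 \ha(\bx)\in\operatorname*{arg\,max}_{a\in A}\cH(\bx,a).
\end{equation}

Criterion \eqref{eq:BKM} is the case $E=C_b^{2+\beta}(\R^d)\times\R^d$ and
\begin{equation}\label{eq:embed}
 \Phi(z)=(F(\cdot,z),0),\qquad \ell=(0,b),\qquad
 \Psi(t,x,(\varphi,\mu))=\varphi(x)+G(x,x+\mu).
\end{equation}
Then $u=(f,g-\operatorname{id})$, where $f,g$ are the BKM continuation
functions, and \eqref{eq:system} is the system used in \cite{D}. Its solutions
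yield weak equilibria by the verification theorem of \cite{BKM}. Our proofs use
only \eqref{eq:system}.

\subsection{Function spaces}

Fix $\beta\in(0,1)$. For $\bx=(t,x)$ and $\by=(s,y)$ let
$\rho(\bx,\by)=|t-s|^{1/2}+|x-y|$. The space $C_b^{1,2}$ consists of functions
on $Q$, with values in a Banach space, such that
$\varphi,\partial_t\varphi,D\varphi,D^2\varphi$ are bounded and continuous. If
$\partial_t\varphi$ and $D^2\varphi$ are also $\beta$-H\"older for $\rho$, we
write $\varphi\in C^{2+\beta}$. For $\varphi\in C_b^{1,2}$, interpolation shows
that $D\varphi$ is $\rho$-Lipschitz.

Fix $p>d+2$. We use the uniformly local norms
\[
 \|\varphi\|_{p,t}=\sup_{x_0}\Bigl(\int_t^T\!\!\int
 |\varphi(s,x)|^pe^{-|x-x_0|}\dd x\dd s\Bigr)^{1/p}.
\]

\subsection{Standing assumptions}

\begin{assumption}[A1: action set]
The set $A$ is nonempty and compact.
\end{assumption}

\begin{assumption}[A2: coefficients]
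The map $a\mapsto(b,c,\ell)(\cdot,a)$ is Lipschitz from $A$ into $C_b^{1,2}$,
and $c\ge\lambda_cI$ for some $\lambda_c>0$.
\end{assumption}

\begin{assumption}[A3: payoff]
We have $\Phi\in C_b^4(\R^d;E)$. The function $\Psi(t,x,v)$ is continuous and is
Fr\'echet differentiable in $v$. For $v$ in any bounded set, $\Psi'$,
$\partial_t\Psi'$ and the derivatives of $\Psi'$ in $(x,v)$ of order at most two
are bounded and uniformly $\beta$-H\"older.
\end{assumption}

\begin{assumption}[A4: classical solution]
System \eqref{eq:system} has a solution $(u,\ha)$ with $u\in C^{2+\beta}$.
\end{assumption}

\begin{assumption}[A5: quadratic growth]
For some $\lambda>0$ and all $(\bx,a)\in Q\times A$,
\[
 \cH(\bx,a)\le-\lambda|a-\ha(\bx)|^2 .
\]
\end{assumption}

The chain rule gives $w\in C^{2+\beta}$, with values in $E^*$. The following
condition is needed only for uniqueness on the grid.
\begin{itemize}
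\item[(U)] The set $A$ is convex, the map in (A2) extends to a $C^2$ map on a
neighborhood of $A$, and $D^2_{aa}\cH\le-\lambda_HI$ on $Q\times A$ for some
$\lambda_H>0$.
\end{itemize}

\subsection{Sample-and-hold discretization}

Let $h=T/N$ and $t_i=ih$. Let $P^a_{t,s}$ be the transition operator under the
constant action $a$. Put $P_i^a=P^a_{t_i,t_{i+1}}$ and
\[
 \cT_i^a\varphi(x)=P_i^a\varphi(x)
 +\int_{t_i}^{t_{i+1}}P^a_{t_i,s}[\ell(s,\cdot,a)](x)\dd s .
\]

\begin{definition}[Grid equilibrium]
Borel maps $\alpha_i^h:\R^d\to A$, $0\le i<N$, form a \emph{Markov
subgame-perfect equilibrium} if, with $u_N^h=\Phi$, for all $i<N$ and $x$,
\[
 \alpha_i^h(x)\in\operatorname*{arg\,max}_{a\in A}
 \Psi\bigl(t_i,x,\cT_i^au_{i+1}^h(x)\bigr),\qquad
 u_i^h(x)=\cT_i^{\alpha_i^h(x)}u^h_{i+1}(x).
\]
Its values are $V_i^h(x)=\Psi(t_i,x,u_i^h(x))$.
\end{definition}

In case \eqref{eq:embed} this is the grid game of \cite{D}. We write
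$e_i=u_i^h-u(t_i,\cdot)$ for the continuation error.

\subsection{Main convergence theorem}

\begin{theorem}[First-order convergence under constraints]\label{thm:main}
Assume \textup{(A1)--(A5)}. For each $N$ the grid game has a Markov
subgame-perfect equilibrium. There is a constant $C$, independent of $N$, such
that every such equilibrium satisfies, for all $0\le i<N$ and $x,y\in\R^d$,
\begin{align}
 |\alpha_i^h(x)-\ha(t_i,x)|&\le Ch,\label{eq:main1}\\
 |V_i^h(x)-V(t_i,x)|+\|e_i(x)\|&\le Ch,\label{eq:main2}\\
 \|e_i(x)-e_i(y)\|&\le Ch\bigl(\sqrt h+|x-y|\bigr).\label{eq:main3}
\end{align}
If \textup{(U)} also holds, the grid equilibrium is unique for all sufficiently
small $h$.
\end{theorem}

\begin{remark}[Comparison with the interior theorem]
Under \eqref{eq:embed}, hypotheses H1--H7 of \cite{D} imply (A1)--(A5) and (U).
Indeed, strong concavity on a convex set gives (A5) with $\lambda=\lambda_H/2$,
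wherever the maximizer lies. The interior margin H8 is not used, and four fewer
state derivatives of $u$ are required. The set $A$ may be nonconvex or have
empty interior. Without (U), grid policies need not be unique or continuous.
We do not reprove the $C^{2+\beta}$ continuation estimate that \cite{D} obtains
under its stronger hypotheses. As in \cite{D}, the continuous solution is
assumed to exist.
\end{remark}

\section{Control sensitivities and frozen estimates}

Assumptions (A1)--(A5) are in force in Sections 3--6 and in the appendices.
Constants in $\lesssim$ and $O(\cdot)$ depend only on the data and the
continuous solution. We write $\hb,\hc,\hL$ for $b,c,L^a$ evaluated at
$a=\ha(\bx)$, and $\kappa_j(x)=\hc(t_j,x)$.

\subsection{Transition densities}

Let $\cK$ be the set of symmetric matrices with
$\lambda_cI\le\kappa\le\|c\|_\infty I$. Let $\sg_\kappa(\tau,\cdot)$ be the
density of $N(0,\tau\kappa)$, and let $\Pi^\kappa_\tau$ denote convolution with
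it. Put $\Gamma_\tau(y)=\tau^{-d/2}e^{-|y|^2/(C\tau)}$, where $C$ may increase
from one occurrence to the next, and $\Gamma_\tau\varphi=\Gamma_\tau*\varphi$.
Uniformly in $\kappa\in\cK$,
\begin{equation}\label{eq:gauss}
 |y|^n|D_y^j\partial_\tau^kD_\kappa^l\sg_\kappa(\tau,y)|
 \lesssim\tau^{(n-j)/2-k}\Gamma_\tau(y).
\end{equation}
Since $p>d+2$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
 \int_t^T(s-t)^{-1/2}\,\Gamma_{s-t}|\varphi(s)|(x)\dd s\lesssim\|\varphi\|_{p,t}.
\end{equation}

\begin{lemma}[Density sensitivities]\label{lem:dens}
The operator $P^a_{t,s}$ has a density $\pp^a=\pp^a(t,x;s,y)$, continuous in
$(x,a)$, with
\[
 |\pp^a-\sg_{c(t,x,a)}(s-t,y-x)|\lesssim\sqrt{s-t}\,\Gamma_{s-t}(y-x),\qquad
 |\pp^a-\pp^{a'}|\lesssim|a-a'|\,\Gamma_{s-t}(y-x).
\]
The mean displacement $\mu_j^a(x)=P_j^a[\operatorname{id}](x)-x$ satisfies
\[
 \mu_j^a(x)=hb(t_j,x,a)+O(h^{3/2}),\qquad|\mu_j^a-\mu_j^{a'}|\lesssim h|a-a'|.
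\]
Under \textup{(U)}, also $|D_a\pp^a|+|D_a^2\pp^a|\lesssim\Gamma_{s-t}(y-x)$.
\end{lemma}

These are standard parametrix bounds; compare \cite{KKM}. A proof is given in
Appendix~\ref{app:dens}.

\subsection{Regularity of the continuous equilibrium}

Let $K=wD^2u$, a matrix-valued function on $Q$. For $\bx=(t,x)$ and $\by=(s,y)$
put
\[
 \delta=|\ha(\bx)-\ha(\by)|,\qquad
 \omega=|t-s|+|x-y|+\|Du(\bx)-Du(\by)\|+|K(\bx)-K(\by)|.
\]
The function $\cH(\cdot,a)-\cH(\cdot,a')$ does not involve $\partial_tu$, and
its values at $\bx$ and $\by$ differ by $O(|a-a'|\omega)$. Taking $a=\ha(\bx)$
and $a'=\ha(\by)$ gives
\[
 -\cH(\bx,\ha(\by))-\cH(\by,\ha(\bx))\lesssim\delta\omega .
\]
By (A5), each term on the left is at least $\lambda\delta^2$. Since
$\Lambda(\by,\ha(\by))=0$, we obtain
\begin{equation}\label{eq:basic}
 \delta\lesssim\omega,\qquad\|\Lambda(\by,\ha(\bx))\|\lesssim\delta,\qquad
 |\cH(\by,\ha(\bx))|\lesssim\delta\omega .
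\end{equation}
In particular, $\ha$ is $\beta$-H\"older for $\rho$. The last inequality takes
the place of the first-order condition.

We record the equation for spatial increments. Let $\bx'$ be $\bx$ shifted by
$\varepsilon$ in the $l$th spatial direction, and let $z(\bx)=u(\bx')-u(\bx)$.
Subtracting $\Lambda(\bx,\ha(\bx))=0$ from $\Lambda(\bx',\ha(\bx))$ gives,
uniformly on $Q$,
\begin{equation}\label{eq:incr}
 (\partial_t+\hL)z(\bx)=\Lambda(\bx',\ha(\bx))-\varepsilon J_l(\bx)+o(\varepsilon).
\end{equation}
Here $J_l=\frac12\partial_lc:D^2u+\partial_lb\cdot Du+\partial_l\ell$. The
coefficients are differentiated at fixed $a$ and then evaluated at $\ha(\bx)$.

\begin{proposition}[Additional regularity]\label{prop:reg}
\leavevmode
\begin{itemize}
\item[(i)] The functions $K$ and $\ha$ are $\rho$-Lipschitz.
\item[(ii)] We have $\|Du(s,x)-Du(t,x)\|\lesssim|s-t|$. There is a function
$M\ge1$ with $\|M\|_{p,0}<\infty$ such that, for almost every $x$ and all $t<s$,
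\[
 |K(s,x)-K(t,x)|+|\ha(s,x)-\ha(t,x)|\le\int_t^sM(r,x)\dd r .
\]
\item[(iii)] For $\eta\in E^*$, the weak third derivatives of $\eta u$ satisfy
$\|D^3(\eta u)\|_{p,0}\lesssim\|\eta\|$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:reg}.

\subsection{Cancellation at a base point}

Fix a \emph{base point} $\bx_0=(t_*,x_0)$. Write $a_0=\ha(\bx_0)$,
$w_0=w(\bx_0)$, $c_0=\hc(\bx_0)$ and $\rho(\bx)=\rho(\bx_0,\bx)$. A \emph{test
pair} $(\eta,\nu)$ is of one of two kinds:
\[
 \nu=0\text{ and }\eta\in E^*,\ \|\eta\|\le1;\qquad\text{or}\qquad
 \nu=1\text{ and }\eta=w_0 .
\]
The exponent $\nu$ records the extra factor $\rho$ that optimality provides for
$w_0$. Define
\[
 U=\eta u,\qquad M_\eta=M+|D^3U|,\qquad\chi=\eta\Lambda(\cdot,a_0),\qquad
 \Theta^a=\eta\Lambda(\cdot,a)-\chi .
\]
Then $\|M_\eta\|_{p,0}\lesssim1$, and
\begin{equation}\label{eq:Theta}
 \Theta^a=\theta^a:D^2U+\theta_1^a\cdot DU+\theta_0^a,\qquad
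 \theta^a=\tfrac12\bigl(c(\cdot,a)-c(\cdot,a_0)\bigr).
\end{equation}
All three coefficients have $C_b^{1,2}$ norm $O(|a-a_0|)$. For $a=\ha(\bx)$ we
have $|a-a_0|\lesssim\min\{1,\rho(\bx)\}\le\rho(\bx)^\nu$ and
$\Theta^a(\bx)=-\chi(\bx)$. Hence
\begin{equation}\label{eq:split}
 \eta\Lambda(\by,a)=[\Theta^a(\by)-\Theta^a(\bx)]+[\chi(\by)-\chi(\bx)],
 \qquad a=\ha(\bx).
\end{equation}
For $\nu=1$ we have $D^2U=K+(w_0-w)D^2u$, so
\begin{equation}\label{eq:D2U}
 |D^2U-D^2U(\bx_0)|\lesssim\rho .
\end{equation}

\begin{lemma}[Frozen cancellation]\label{lem:cancel}
For every base point and test pair:
\begin{itemize}
\item[(i)] $|\eta\Lambda(\by,\ha(\bx))|\lesssim
|\ha(\bx)-\ha(\by)|\,(\rho(\bx)+\rho(\by))^\nu$.
\item[(ii)] $|\chi|\lesssim\rho^{1+\nu}$, and the weak gradient satisfies
$|D\chi|\lesssim\rho^\nu M_\eta$ almost everywhere.
\item[(iii)] The vector $\Xi=(\partial_t+\frac12\hc:D^2)DU$ satisfies
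$|\Xi-\Xi_0|\lesssim\rho^\nu$ almost everywhere, for a constant vector
$\Xi_0=O(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\nu=0$, part (i) is contained in \eqref{eq:basic}. For $\nu=1$, write
$w_0\Lambda(\by,\cdot)=\cH(\by,\cdot)+(w_0-w(\by))\Lambda(\by,\cdot)$. Then use
\eqref{eq:basic} and the bound $\omega\lesssim\rho(\bx,\by)$ from
Proposition~\ref{prop:reg}(i).

The bound on $\chi$ is (i) with $\bx=\bx_0$. By \eqref{eq:split} and (i), a
spatial difference quotient of $\chi$ with step $\varepsilon$ is bounded by
$C(\rho+\varepsilon)^\nu$ times one plus the modulus of the corresponding
quotient of $D^2U$. Letting $\varepsilon\to0$ in $L^p_{\rm loc}$ proves (ii).

Apply $\eta/\varepsilon$ to \eqref{eq:incr} and use (i). By
Proposition~\ref{prop:reg} we may pass to the weak limit, which gives
$\Xi_l=-\hb\cdot D\partial_lU-\eta J_l+O(\rho^\nu)$. The first two terms on the
right are bounded. For $\nu=1$ they differ from their values at $\bx_0$ by
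$O(\rho)$, by \eqref{eq:D2U}. This proves (iii).
\end{proof}

\subsection{Sensitivity of the one-step residual}

Dynkin's formula gives
\begin{equation}\label{eq:R}
 R_j(x,a):=\cT_j^a[u(t_{j+1})](x)-u(t_j,x)
 =\int_{t_j}^{t_{j+1}}P^a_{t_j,s}[\Lambda(s,\cdot,a)](x)\dd s .
\end{equation}
The residual of the continuous policy is $r_j(x)=R_j(x,\ha(t_j,x))$.

\begin{lemma}[One-step estimates]\label{lem:one}
Take the base point $\bx_0=(t_j,x_0)$. For $a\in A$ put $\delta=|a-a_0|$ and
$\Delta R=R_j(x_0,a)-r_j(x_0)$. Then
\begin{gather*}
 \|r_j(x_0)\|\lesssim h^{3/2},\qquad|w_0r_j(x_0)|\lesssim h^2,\qquad
 \|\Delta R\|\lesssim h\delta,\\
 |w_0\Delta R-h\cH(\bx_0,a)|\lesssim h^2\delta+h^{3/2}\delta^2 .
\end{gather*}
\end{lemma}

\begin{proof}
The first three bounds follow from \eqref{eq:R}, Lemma~\ref{lem:dens} and
$|\chi|\lesssim\rho^{1+\nu}$. For the fourth take $\nu=1$. Then
\[
 w_0\Delta R=\int_{t_j}^{t_{j+1}}
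 \bigl[(P^a_{t_j,s}-P^{a_0}_{t_j,s})\chi(s)+P^a_{t_j,s}\Theta^a(s)\bigr](x_0)\dd s .
\]
The first term in the bracket is $O(\delta h)$. We have
$\Theta^a(\bx_0)=\cH(\bx_0,a)$ and, by \eqref{eq:D2U},
$\Theta^a-\Theta^a(\bx_0)=O(\delta\rho)$. Replacing $P^a_{t_j,s}$ by
$\Pi^{c_0}_{s-t_j}$ in the second term therefore costs
$O((\delta+\sqrt h)\delta\sqrt h)$. It remains to prove
\begin{equation}\label{eq:onegoal}
 \Pi^{c_0}_{s-t_j}\Theta^a(s)(x_0)-\Theta^a(\bx_0)=O(\delta h).
\end{equation}

Say that a bounded function \emph{has an expansion} if it equals its value at
$\bx_0$, plus a linear function of $x-x_0$ with slope $O(1)$, plus $O(\rho^2)$.
Functions in $C_b^{1,2}$ have expansions. So does $DU$, by
Proposition~\ref{prop:reg}(ii) and \eqref{eq:D2U}. The property is preserved by
products. Moreover, if $\varphi$ has an expansion, so does
$(\varphi-\varphi(\bx_0))D^2U$, by \eqref{eq:D2U}. Thus
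$\Theta^a-\theta^a(\bx_0):D^2U$ is $\delta$ times a function with an expansion.
This part of $\Theta^a$ contributes $O(\delta h)$ to \eqref{eq:onegoal}.

By the same rules and $\chi=O(\rho^2)$, the H\"older continuous function
\[
 \psi:=(\partial_t+\tfrac12c_0:D^2)U
 =\chi-\tfrac12(c(\cdot,a_0)-c_0):D^2U-b(\cdot,a_0)\cdot DU-w_0\ell(\cdot,a_0)
\]
has an expansion. Differentiating Duhamel's formula twice gives
\[
 \Pi^{c_0}_{s-t_j}D^2U(s)(x_0)-D^2U(\bx_0)
 =\int_{t_j}^sD^2\Pi^{c_0}_{r-t_j}\psi(r)(x_0)\dd r .
\]
The kernel $D^2\sg_{c_0}$ annihilates affine functions, so the integrand is
$O(1)$ by \eqref{eq:gauss}. Since $\theta^a(\bx_0)=O(\delta)$, this proves
\eqref{eq:onegoal}.
\end{proof}

\subsection{Test kernels and integration by parts}

Take the base point $(t_i,x_0)$ and a test pair $(\eta,\nu)$. A \emph{test
kernel} is
\[
 k(s,x)=\partial_{x_1}^\gamma\sg_{c_0}(s-t_i,x-x_1),\qquad|x_1-x_0|\le\sqrt h,
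\]
where $|\gamma|\le1$ if $\nu=0$ and $|\gamma|=2$ if $\nu=1$. Put
$k_j=k(t_j,\cdot)$ and $\tau_j=t_j-t_i$. For $\tau=s-t_i\ge h$ and
$\rho=\rho(s,x)$, estimate \eqref{eq:gauss} gives
\begin{equation}\label{eq:k}
 \rho^\nu\bigl(|k|+\rho|Dk|\bigr)\lesssim\tau^{-1/2}\Gamma_\tau(x-x_0),\qquad
 \rho^{1+\nu}\bigl(|k|+\tau^2|\partial_s^2k|\bigr)\lesssim\Gamma_\tau(x-x_0).
\end{equation}

\begin{lemma}[Integration by parts]\label{lem:ibp}
Let $j>i$ and put $\bar k_j=|k_j|+\rho(t_j,\cdot)|Dk_j|$. Let
$\widetilde\kappa:\R^d\to\cK$ and $\theta:\R^d\to\R$ have Lipschitz constants
$O(1)$, with $|\theta|\lesssim\min\{1,\rho(t_j,\cdot)\}$. Let $\cB(x,\kappa)$ be
$C^1$, and let $\cB$ and its first derivatives grow at most polynomially. Then
\begin{equation}\label{eq:ibp1}
 \Bigl|\int k_j\theta\,(\partial_{x_l}\cB)(x,\widetilde\kappa(x))\dd x\Bigr|
 \lesssim\int\bar k_j\sup_{\kappa\in\cK}\bigl(|\cB|+|D_\kappa\cB|\bigr)\dd x .
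\end{equation}
For measurable $\varphi$ of polynomial growth and $0<\varsigma\le h$,
\begin{equation}\label{eq:ibp2}
 \Bigl|\int k_j\,(\Pi_\varsigma^{\kappa_j(x)}-\Pi_\varsigma^{c_0})\varphi(x)\dd x\Bigr|
 \lesssim h\int\bar k_j\sup_{\kappa\in\cK}
 \bigl(|D\Pi^\kappa_\varsigma\varphi|+|D_\kappa D\Pi^\kappa_\varsigma\varphi|\bigr)\dd x .
\end{equation}
\end{lemma}

\begin{proof}
Almost everywhere, $(\partial_{x_l}\cB)(x,\widetilde\kappa(x))
=\partial_l[\cB(x,\widetilde\kappa(x))]-D_\kappa\cB[\partial_l\widetilde\kappa]$.
Integrating the first term by parts gives \eqref{eq:ibp1}. For
\eqref{eq:ibp2}, use the heat identity
\[
 \Pi_\varsigma^\kappa-\Pi_\varsigma^{c_0}
 =\frac\varsigma2\int_0^1(\kappa-c_0):D^2\Pi_\varsigma^{c_0+r(\kappa-c_0)}\dd r .
\]
Then apply \eqref{eq:ibp1} with $\theta$ an entry of $\kappa_j-c_0$, with
$\widetilde\kappa=c_0+r(\kappa_j-c_0)$, and with $\cB$ a component of
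$D\Pi^\kappa_\varsigma\varphi$.
\end{proof}

\section{Uniform stability}

Fix any grid equilibrium. Its errors $e_j$ are bounded but may be
discontinuous, so we measure them by increments of length $\sqrt h$.

\subsection{An adapted error norm}

Let $B_j$ be the least $B\ge0$ with the following property. For each $x$ there
is $\xi(x)\in\R^d$ such that, for all $|y|\le\sqrt h$,
\begin{equation}\label{eq:norm}
 \begin{gathered}
 \|e_j(x)\|\le B,\qquad\|e_j(x+y)-e_j(x)\|\le B\sqrt h,\\
 \bigl|w(t_j,x)\bigl(e_j(x+y)-e_j(x)\bigr)-\xi(x)\cdot y\bigr|\le Bh .
 \end{gathered}
\end{equation}
Thus the full error is controlled to first order, and its component along $w$
to second order. We have $B_j<\infty$, $B_N=0$ and $|\xi(x)|\lesssim B$.

\begin{lemma}[Long increments]\label{lem:chain}
Fix a base point, a test pair and an index $j$. There is a vector $\xi_j$, with
$|\xi_j|\lesssim B_j$ and $\xi_j=0$ if $\nu=0$, such that
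$\varphi_j(x)=\eta e_j(x)-\xi_j\cdot x$ satisfies, for all $x,y$,
\[
 |\varphi_j(y)-\varphi_j(x)|\lesssim
 B_j\bigl(\sqrt h+|y-x|\bigr)\bigl(\sqrt h+\rho(t_j,x)+|y-x|\bigr)^\nu .
\]
\end{lemma}

\begin{proof}
Divide the segment from $x$ to $y$ into at most $1+|y-x|/\sqrt h$ steps of
length at most $\sqrt h$. This settles $\nu=0$.

Let $\nu=1$. If $|x'-x''|$ and $|y'|$ are at most $\sqrt h/2$, apply
\eqref{eq:norm} at $x'$ and at $x''$ to the increment $e_j(x'+y')-e_j(x')$.
Since $w$ is Lipschitz, we get $(\xi(x')-\xi(x''))\cdot y'=O(B_jh)$. Chaining
gives $|\xi(x')-\xi(x_0)|\lesssim B_j(\sqrt h+|x'-x_0|)$. Take $\xi_j=\xi(x_0)$.
On a step from $x'$ to $x'+y'$, with increment $\Delta e_j$, the increment of
$\varphi_j$ is
\[
 (w_0-w(t_j,x'))\Delta e_j+[w(t_j,x')\Delta e_j-\xi(x')\cdot y']
 +(\xi(x')-\xi_j)\cdot y' .
\]
This is $O(B_j\sqrt h(\sqrt h+\rho(t_j,x')))$. Summing over the steps completes
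the proof.
\end{proof}

\subsection{The optimizer}

Put $\bar B_j=h+B_{j+1}$ and $Y_j(x,a)=P_j^ae_{j+1}(x)+R_j(x,a)$. Player $j$
maximizes $\Psi(t_j,x,u(t_j,x)+Y_j(x,a))$, and $e_j(x)=Y_j(x,\alpha_j^h(x))$.
The effect of reoptimizing is
\[
 n_j(x)=e_j(x)-Y_j(x,\ha(t_j,x)).
\]

\begin{lemma}[Effect of reoptimizing]\label{lem:opt}
If $h$ is sufficiently small and $\bar B_j\le\sqrt h$, then for all $x$,
\[
 |\alpha_j^h(x)-\ha(t_j,x)|\lesssim\bar B_j,\qquad
 \|n_j(x)\|\lesssim h\bar B_j,\qquad|w(t_j,x)n_j(x)|\lesssim h\bar B_j^2 .
\]
\end{lemma}

\begin{proof}
Take the base point $\bx_0=(t_j,x)$, and put $a=\alpha_j^h(x)$ and
$\delta=|a-a_0|$. The kernel $\pp^a-\pp^{a_0}$ has integral zero. Hence
Lemmas~\ref{lem:dens} and~\ref{lem:chain} give
\[
 \|(P_j^a-P_j^{a_0})e_{j+1}(x)\|\lesssim\delta\sqrt h\,\bar B_j,\qquad
 |w_0(P_j^a-P_j^{a_0})e_{j+1}(x)|\lesssim\delta h\bar B_j .
\]
In the second bound, the linear part contributes
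$\xi_{j+1}\cdot(\mu_j^a-\mu_j^{a_0})$. Together with Lemma~\ref{lem:one}, this
yields
\[
 \|n_j(x)\|\lesssim h\delta,\qquad
 |w_0n_j(x)-h\cH(\bx_0,a)|\lesssim h\delta\bar B_j+h^{3/2}\delta^2 .
\]
We have $\|Y_j\|\lesssim\bar B_j$, and $\Psi'$ is Lipschitz on bounded sets.
Since $a$ is at least as good as $a_0$ for player $j$,
\[
 0\le w_0n_j(x)+C\bar B_j\|n_j(x)\| .
\]
It follows that
$\lambda\delta^2\le-\cH(\bx_0,a)\lesssim\delta\bar B_j+\sqrt h\,\delta^2$. For
small $h$ we conclude that $\delta\lesssim\bar B_j$ and
$|\cH(\bx_0,a)|\lesssim\bar B_j^2$. All three bounds follow.
\end{proof}

\subsection{A Volterra inequality}

Define the accumulated residual
\[
 \cR_h=\sup\Bigl|\sum_{j=i+1}^{N-1}\int k_j(x)\,\eta r_j(x)\dd x\Bigr| .
\]
The supremum is over all base points $(t_i,x_0)$, test pairs and test kernels.
This quantity does not depend on the grid equilibrium.

\begin{proposition}[Mesh-uniform stability]\label{prop:stab}
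Let $h$ be sufficiently small and let $i<N$. If $h+B_j\le\sqrt h$ for all $j>i$,
then
\[
 B_i\lesssim h+\cR_h+\sum_{j=i+1}^Nh\,(t_j-t_i)^{-1/2}B_j .
\]
\end{proposition}

\begin{proof}
Take the base point $(t_i,x_0)$ and put $S_j=e_j-\Pi_h^{c_0}e_{j+1}$. Since
$e_N=0$,
\[
 e_i=S_i+\widetilde e,\qquad
 \widetilde e=\sum_{j=i+1}^{N-1}\Pi^{c_0}_{\tau_j}S_j .
\]
Decompose $S_j=r_j+S_j'+S_j''$, where
\[
 S_j'=n_j+\bigl(P_j^{\ha(t_j,x)}-\Pi_h^{\kappa_j(x)}\bigr)e_{j+1},\qquad
 S_j''=\bigl(\Pi_h^{\kappa_j(x)}-\Pi_h^{c_0}\bigr)e_{j+1}.
\]
Fix a test pair and let $\rho_j(x)=\rho(t_{j+1},x)\ge\sqrt h$.

Lemma~\ref{lem:opt}, the bound $\bar B_j\le\sqrt h$ and the Lipschitz continuity
of $w$ give $\eta n_j=O(h\bar B_j\rho_j^\nu)$. Write
$\eta e_{j+1}=\varphi_{j+1}+\xi_{j+1}\cdot x$ as in Lemma~\ref{lem:chain}. By
Lemma~\ref{lem:dens}, the difference of kernels in $S_j'$ is
$O(\sqrt h\,\Gamma_h)$, and it has integral zero. It therefore maps
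$\varphi_{j+1}$ to $O(h\bar B_j\rho_j^\nu)$. It maps the linear part to
$\xi_{j+1}\cdot\mu_j^{\ha(t_j,x)}(x)$. Hence
\begin{equation}\label{eq:S1}
 \eta S_j'(x)=h\,\xi_{j+1}\cdot\hb(\bx_0)+O\bigl(h\bar B_j\rho_j(x)^\nu\bigr).
\end{equation}
Centered Gaussians preserve linear functions, so
$\eta S_j''=(\Pi_h^{\kappa_j(x)}-\Pi_h^{c_0})\varphi_{j+1}$. Differentiated
Gaussians have integral zero, so \eqref{eq:gauss} and Lemma~\ref{lem:chain} give
\begin{equation}\label{eq:S2}
 h^{-1/2}|D_\kappa\Pi_h^\kappa\varphi_{j+1}|+|D\Pi_h^\kappa\varphi_{j+1}|
 +|D_\kappa D\Pi_h^\kappa\varphi_{j+1}|\lesssim\bar B_j\rho_j^\nu .
\end{equation}

Let $j>i$, so that $\rho_j\le2\rho(t_j,\cdot)$. The constant in \eqref{eq:S1}
vanishes if $\nu=0$, and $\int k_j=0$ if $\nu=1$. Thus \eqref{eq:k},
\eqref{eq:ibp2}, \eqref{eq:S1} and \eqref{eq:S2} give
\[
 \Bigl|\int k_j\,\eta(S_j'+S_j'')\dd x\Bigr|\lesssim h\tau_j^{-1/2}\bar B_j .
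\]
Now $\partial^\gamma\eta\widetilde e(x_1)=\sum_{j>i}\int k_j\,\eta S_j$. Taking
the supremum over test pairs, we find on the ball $|x_1-x_0|\le\sqrt h$ that
\[
 \|\widetilde e\|+\|D\widetilde e\|+|w_0D^2\widetilde e|
 \lesssim\Sigma:=\cR_h+\sum_{j=i+1}^{N-1}h\tau_j^{-1/2}\bar B_j .
\]

On the same ball, $\rho_i\lesssim\sqrt h$ and $|\kappa_i-c_0|\lesssim\sqrt h$.
Lemma~\ref{lem:one}, \eqref{eq:S1} and \eqref{eq:S2} therefore give
\[
 \eta S_i=h\,\xi_{i+1}\cdot\hb(\bx_0)
 +O\bigl(h^{(1+\nu)/2}(h+\sqrt h\,\bar B_i)\bigr).
\]
The constant again vanishes for $\nu=0$, and it cancels in increments for
$\nu=1$. By Taylor's formula, \eqref{eq:norm} holds for $e_i$ at $x_0$ with
slope $w_0D\widetilde e(x_0)$ and $B=C(h+\sqrt h\,\bar B_i+\Sigma)$. Finally,
$x_0$ is arbitrary, $\sqrt h=h\tau_{i+1}^{-1/2}$, and $\tau_{j+1}\le2\tau_j$ for
$j>i$. This gives the stated inequality.
\end{proof}

\section{Consistency of the grid recursion}

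Taking absolute values in the definition of $\cR_h$ and using
Lemma~\ref{lem:one} gives only $\cR_h\lesssim\sqrt h\,(1+|\log h|)$. The next
result exploits cancellation in space and between different steps.

\begin{proposition}[First-order accumulated consistency]\label{prop:cons}
We have $\cR_h\lesssim h$.
\end{proposition}

\paragraph{Proof idea}
Identity \eqref{eq:split} divides the residual into two parts. The part
involving $\Theta^a$ carries the factor $a-a_0$, which vanishes at the base
point. This factor pays for one integration by parts. The part involving $\chi$
is essentially the error of a left Riemann sum for the bounded function
$s\mapsto\int k(s,x)\chi(s,x)\dd x$. A left Riemann sum differs from the
trapezoidal rule by endpoint terms of size $h$, and the trapezoidal errors add
up to $O(h)$. The proof is in Appendix~\ref{app:cons}.

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
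\emph{Step 1: existence.}
If $\varphi$ is bounded and strongly measurable, then
$(x,a)\mapsto\cT_i^a\varphi(x)$ is continuous, by Lemma~\ref{lem:dens} and
dominated convergence. Since $A$ is compact, the objective of player $i$ has a
Borel maximizer \cite[Proposition 7.33]{BeS}. The resulting $u_i^h$ is strongly
measurable. Backward induction gives an equilibrium. Every equilibrium satisfies
$\|u_i^h\|_\infty\le\|\Phi\|_\infty+T\|\ell\|_\infty$. It therefore suffices to
prove \eqref{eq:main1}--\eqref{eq:main3} for small $h$.

\emph{Step 2: the error bound.}
Fix any equilibrium. By Propositions~\ref{prop:stab} and~\ref{prop:cons}, there
is $C_1$ such that
\[
 B_i\le C_1h+C_1\sum_{j=i+1}^Nh(t_j-t_i)^{-1/2}B_j
\]
whenever $h+B_j\le\sqrt h$ for all $j>i$. Put $\mu=4\pi C_1^2$. Then
\[
 C_1\sum_{n\ge1}h(nh)^{-1/2}e^{-\mu nh}\le C_1\sqrt{\pi/\mu}=\tfrac12 .
\]
Take $h$ so small that $(1+2C_1e^{\mu T})h\le\sqrt h$. Starting from $B_N=0$,
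backward induction gives
\[
 B_i\le2C_1e^{\mu(T-t_i)}h,\qquad0\le i\le N .
\]
At each step, the bounds already obtained imply the hypothesis of
Proposition~\ref{prop:stab}.

\emph{Step 3: policies and values.}
Lemma~\ref{lem:opt} now gives \eqref{eq:main1}. The definition of $B_i$ and the
boundedness of $\Psi'$ on bounded sets give \eqref{eq:main2}.
Lemma~\ref{lem:chain} with $\nu=0$ gives \eqref{eq:main3}.

\emph{Step 4: uniqueness under \textup{(U)}.}
Let $n\in\{1,2\}$ and $\bx=(t_i,x)$. The kernel $D_a^n\pp^a$ has integral zero.
By Step 2 and Lemma~\ref{lem:chain}, $D_a^nP_i^ae_{i+1}(x)=O(h^{3/2})$. The
function $\Lambda(\cdot,a)$ and its first two action derivatives are
$\beta$-H\"older for $\rho$. Hence \eqref{eq:R} gives
$D_a^nR_i(x,a)=hD_a^n\Lambda(\bx,a)+O(h^{1+\beta/2})$. Since $Y_i=O(h)$, the
chain rule yields
\[
 D^2_{aa}\bigl[\Psi(\bx,u(\bx)+Y_i(x,a))\bigr]
 =hD^2_{aa}\cH(\bx,a)+O(h^{1+\beta/2}).
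\]
For small $h$, each player's objective is thus strictly concave on $A$. Two
equilibria that agree after date $i$ must then agree at date $i$.
\end{proof}

\section{Applications and sharpness}

\subsection{Applications}

\begin{corollary}[Time-dependent preferences on any horizon]\label{cor:global}
Let $A$ be nonempty, compact and convex, and consider the criterion
\[
 \E_{t,x}\Bigl[\Phi_0(t,X_T)+\int_t^T\ell_0(t,s,X_s,a_s)\dd s\Bigr].
\]
Suppose that $b,\sigma,\ell_0,\Phi_0$ are restrictions of $C_b^\infty$ functions
and that $c\ge\lambda_cI$. Suppose also that for each $R$ there is $\lambda_R>0$
such that
\[
 a\mapsto b(t,x,a)\cdot\xi+\tfrac12c(t,x,a):Z+\ell_0(t,t,x,a)
\]
has Hessian at most $-\lambda_RI$ on $A$ whenever $|\xi|+|Z|\le R$. Then, for
every $T$, the grid equilibrium is unique for small $h$. Its policies and values
converge uniformly, at rate $O(h)$, to those of the continuous equilibrium
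constructed in \cite{LMW}.
\end{corollary}

\begin{proof}
By \cite[Theorem 2.1 and Remark 2.2]{LMW}, these hypotheses give a bounded
classical solution of the equilibrium HJB equation on $[0,T]$. Its feedback
$\ha$ is Lipschitz and maximizes the displayed function at
$(\xi,Z)=(DV,D^2V)$, and these derivatives are bounded.

Take $E=C^2([0,T])$, $\Phi(x)=\Phi_0(\cdot,x)$, $\ell=\ell_0(\cdot,s,x,a)$ and
$\Psi(t,x,v)=v(t)$. For each evaluation time in $[0,T]$, solve the linear
continuation equation with feedback $\ha$ on all of $Q$. By uniqueness for
linear equations, this extends the solution of \cite{LMW}. Schauder estimates
for its derivatives in the evaluation time give $u\in C^{2+\beta}$ with values
in $E$. Up to a term independent of $a$, the function $\cH$ is the displayed
function at $(DV,D^2V)$. Hence (A1)--(A5) and (U) hold.
\end{proof}

\begin{example}[A binding short-selling ban]
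Let $A=[0,1]$, $T<\pi/4$ and
\[
 \dd X^1=\dd W^1,\qquad\dd X^2=a\sin(X^1)\dd s+\sqrt{1+a^2}\dd W^2 .
\]
In \eqref{eq:BKM} take $G=0$ and $F(y,z)=\cos(z_2-y_2)+\sin(z_2-y_2)$, a
function of the gain relative to current wealth. With
$f(t,z;y)=\operatorname{Re}(e^{\mathrm i(z_2-y_2)}\phi(t,z_1))$, the system
becomes
\begin{gather*}
 \partial_t\phi+\tfrac12\phi''
 +\bigl(\mathrm i\ha\sin z_1-\tfrac12(1+\ha^2)\bigr)\phi=0,\qquad
 \phi(T)=1-\mathrm i,\\
 \ha=\operatorname{Proj}_{[0,1]}
 \bigl(-\sin z_1\operatorname{Im}\phi/\operatorname{Re}\phi\bigr).
\end{gather*}
Replace the denominator by $\max\{\operatorname{Re}\phi,\varepsilon\}$, where
$\varepsilon=\sqrt2e^{-T}\cos(\pi/4+T)$. The nonlinearity is then locally
Lipschitz and of linear growth. Picard iteration and Schauder estimates give a
solution $\phi\in C^{2+\beta}$. The Feynman--Kac formula represents $\phi$ as an
average of numbers with modulus at least $\sqrt2e^{-T}$ and argument within $T$
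of $-\pi/4$. Hence $\operatorname{Re}\phi\ge\varepsilon$ and
$\operatorname{Im}\phi<0$, and the replacement has no effect. As
$D^2_{aa}\cH=-\operatorname{Re}\phi$, Theorem~\ref{thm:main} applies, including
its uniqueness statement. Here the volatility is controlled, preferences depend
on the state, and $\ha=0$ exactly on $\{\sin z_1\le0\}$.
\end{example}

\subsection{Sharpness}

In both examples below, $d=1$, $b=0$, $c=1$, $A=[0,1]$, $E=\R^2$ and $\Phi=0$.

\begin{example}[The rate is exact and the error has a kink]\label{ex:sharp}
Let $\ell=(a\sin x-a^2/2,\,a)$ and $\Psi(t,x,v)=v_1$. Then
\[
 \ha=(\sin x)^+,\qquad u(t)=\int_0^{T-t}\Pi_r^1(\ha^2/2,\ha)\dd r,
\]
and (A1)--(A5) and (U) hold. Player $i$ maximizes $a\vartheta\sin x-a^2/2$,
where $\vartheta=2(1-e^{-h/2})/h=1-h/4+O(h^2)$. Therefore
\[
 \alpha_i^h=\vartheta\ha,\qquad
 u_i^h=h\sum_{n=0}^{N-i-1}\Pi^1_{nh}(\vartheta^2\ha^2/2,\vartheta\ha),
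\]
with $\Pi_0^1$ the identity. The uniform policy error is $h/4+O(h^2)$. The mean
of $V_0^h-V(0)$ over a period is $T(\vartheta^2-1)/8=-Th/16+O(h^2)$. The second
component of $e_i$ is $h\vartheta\ha$ plus a $C^1$ function, so it is not
differentiable at $0$.

The example can be put in the form \eqref{eq:BKM}. Take $d=3$, drift
$(0,\ell(x_1,a))$, $c=I$, $F=0$ and $G(x,\mu)=\zeta(\mu_2-x_2)$, where
$\zeta\in C_b^\infty$ is the identity on $[-2T,2T]$. These data satisfy H1--H4
of \cite{D}, and the Hamiltonian is strongly concave. Yet the continuation error
is not even in $C^1$.
\end{example}

\begin{example}[The exponent two cannot be raised]
Let $q>2$, $\ell=(a,-a^q/q)$ and $\Psi(t,x,v)=v_1^2/2+v_2$. Then $u=0$ and
$\ha=0$ satisfy (A1)--(A4), with $\cH=-a^q/q$.

We compute the grid equilibrium backwards. Suppose that $u_{i+1}^h$ is constant,
with first component $m_{i+1}\ge0$. The objective of player $i$ has derivative
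$h(m_{i+1}+ha-a^{q-1})$, which is strictly concave and positive for small $a>0$.
So there is a unique maximizer $\alpha_i^h>0$, independent of $x$, and
\[
 m_i=m_{i+1}+h\alpha_i^h,\qquad(\alpha_i^h)^{q-1}=\min\{1,m_i\}.
\]
Put $\gamma=(q-2)/(q-1)$. If $\alpha_0^h<1$, then $m_i<1$ for all $i$, and
concavity gives
$m_i^\gamma-m_{i+1}^\gamma\ge\gamma m_i^{\gamma-1}(m_i-m_{i+1})=\gamma h$. Hence
$(\alpha_0^h)^{q-2}\ge\min\{1,\gamma T\}$ for every $N$. The grid equilibria do
not converge to $\ha$.
\end{example}

\appendix

\section{Proof of the density sensitivities}\label{app:dens}

\begin{proof}[Proof of Lemma~\ref{lem:dens}]
Levi's construction \cite[Chapter 1]{Fr} gives
$\pp^a=\sum_{n\ge0}Z^a\otimes(J^a)^{\otimes n}$. Here $\otimes$ denotes
integration over the intermediate time and state, and
\begin{align*}
 Z^a(t,x;s,y)&=\sg_{c(s,y,a)}(s-t,y-x),\\
 J^a&=\tfrac12\bigl(c(t,x,a)-c(s,y,a)\bigr):D_x^2Z^a+b(t,x,a)\cdot D_xZ^a .
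\end{align*}
By (A2) and \eqref{eq:gauss}, there is one fixed heat kernel $\mathsf h$ with
the following properties. The kernel $Z^a$ and its Lipschitz constant in $a$ are
bounded by $C\mathsf h$. The kernel $J^a$ and its Lipschitz constant are bounded
by $C(s-t)^{-1/2}\mathsf h$. By the semigroup property of $\mathsf h$ and the
beta integral, the $n$th term of the series and its Lipschitz constant are at
most
\[
 (n+1)C^{n+1}\frac{(s-t)^{n/2}}{(n/2)!}\,\mathsf h ,
\]
where the factorial is defined by Euler's integral. Summation gives continuity,
the Lipschitz bound, and $\pp^a-Z^a=O(\sqrt{s-t}\,\Gamma_{s-t})$. Replacing
$c(s,y,a)$ by $c(t,x,a)$ in $Z^a$ causes an error of the same size.

Under (U), the first two action derivatives of $Z^a$ and $J^a$ obey the same
bounds. We may then differentiate the series twice, with $(n+1)^2$ in place of
$n+1$. The statements on $\mu_j^a$ follow from
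$\mu_j^a=\int_{t_j}^{t_{j+1}}P^a_{t_j,s}b(s,\cdot,a)\dd s$.
\end{proof}

\section{Proof of the additional regularity}\label{app:reg}

By \eqref{eq:basic}, the uniformly elliptic operator $\hL$ has bounded
coefficients that are $\beta$-H\"older for $\rho$. We use three classical facts
about such operators.
\begin{itemize}
\item[(L1)] The fundamental solution satisfies
$\widehat\pp+\sqrt{s-t}\,|D_x\widehat\pp|\lesssim\Gamma_{s-t}(y-x)$, and
Duhamel's formula holds \cite[Chapter 1]{Fr}. Since
$\int D_x\widehat\pp\dd y=0$, the evolution maps bounded Lipschitz functions
boundedly into $C_b^1$.
\item[(L2)] For a bounded $\beta$-H\"older source and terminal data in
$C_b^{2+\beta}(\R^d)$, the Cauchy problem has a solution in $C^{2+\beta}$
\cite[Chapter IV, Theorem 5.1]{LSU}.
\item[(L3)] Let $v(T)=0$, and let $v,Dv,D^2v,\partial_tv$ have finite norm
$\|\cdot\|_{p,0}$. Then their norms $\|\cdot\|_{p,t}$ are at most
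$C\|(\partial_t+\hL)v\|_{p,t}$, with $C$ independent of $t$. This is the
$W_p^{1,2}$ estimate for uniformly continuous leading coefficients
\cite[Chapter 5]{Kr08}, applied to $v\exp(-p^{-1}\sqrt{1+|x-x_0|^2})$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
\emph{Step 1: terminal data.}
Since $u(T)=\Phi\in C_b^4$, we have $\omega\lesssim|x-y|$ at time $T$. By
\eqref{eq:basic}, $\ha(T,\cdot)$ is Lipschitz. Hence so is
$\psi:=\partial_tu(T,\cdot)=-\hL\Phi-\ell(T,\cdot,\ha(T,\cdot))$. Put
$q=w(T,\cdot)\psi$. For each $a$,
\[
 q(y)=\cH(T,y,a)-w(T,y)\bigl(L^a\Phi+\ell(\cdot,a)\bigr)(T,y).
\]
Take $a=\ha(T,x)$. The first term is $O(|y-x|^2)$ by \eqref{eq:basic}. The
second is bounded in $C_b^2$, uniformly in $a$. So the second differences of $q$
with step $r$ are $O(r^2)$, and $q\in W^{2,\infty}$.

\emph{Step 2: increments.}
For small $\varepsilon>0$, let $\bx'$ be either the spatial shift in
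\eqref{eq:incr} or the time shift $(\min\{t+\varepsilon,T\},x)$. Set
$\mathbf 1(t)=0$ in the first case. In the second, let $\mathbf 1$ be the
indicator of $(T-\varepsilon,T]$. Let $\delta(\bx)$ and $\omega(\bx)$ refer to
the pair $(\bx,\bx')$, and put
\[
 z(\bx)=u(\bx')-u(\bx),\qquad v=wz,\qquad
 Z(t)=\|z(t)\|_\infty+\|Dz(t)\|_\infty .
\]
In both cases $z(T)=O(\varepsilon)$ in $C_b^2$, and
\begin{equation}\label{eq:z}
 (\partial_t+\hL)z(\bx)=\Lambda(\bx',\ha(\bx))-\mathbf 1(t)\psi(x)+O(\varepsilon).
\end{equation}
Apply (L1) to \eqref{eq:z}. The term $\mathbf 1\psi$ contributes
$O(\varepsilon)$ to $Z$, because $\psi$ is Lipschitz. By \eqref{eq:basic} and
\eqref{eq:holder},
\begin{equation}\label{eq:Z}
 Z(t)\lesssim\varepsilon+\|\omega\|_{p,t}.
\end{equation}

Now put $\widetilde v=v-v(T,\cdot)-q\int_t^T\mathbf 1(r)\dd r$. The two
subtracted terms are $O(\varepsilon)$ in $W^{2,\infty}(\R^d)$. The last one
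cancels the contribution of $\mathbf 1\psi$ up to $O(\varepsilon)$. The product
rule, \eqref{eq:z} and \eqref{eq:basic} give
\[
 |(\partial_t+\hL)\widetilde v|\lesssim\delta\omega+\varepsilon+Z,\qquad
 \widetilde v(T)=0 .
\]
Since $K(\bx')-K(\bx)=wD^2z+O(\varepsilon)$ and $wD^2z=D^2v+O(Z)$, we also have
$\omega\lesssim\varepsilon+Z+|D^2\widetilde v|$. Thus (L3) gives
\[
 \|\omega\|_{p,t}\lesssim\varepsilon+\|Z\|_{L^p(t,T)}
 +\|\delta\|_\infty\|\omega\|_{p,t}.
\]
Here $\|\delta\|_\infty\lesssim\varepsilon^{\beta/2}$, and $\omega$ is bounded.
So the last term can be absorbed for small $\varepsilon$. Inserting the result
in \eqref{eq:Z} gives $Z(t)^p\lesssim\varepsilon^p+\int_t^TZ^p$. By Gronwall's
lemma and (L3),
\begin{equation}\label{eq:shift}
 \sup_tZ(t)+\|\omega\|_{p,0}+\|D^2\widetilde v\|_{p,0}
 +\|\partial_t\widetilde v\|_{p,0}\lesssim\varepsilon .
\end{equation}

For time shifts, \eqref{eq:shift} shows that $Du$ is Lipschitz in time. It also
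shows that the continuous functions $K$ and $\ha$ have weak time derivatives of
finite norm $\|\cdot\|_{p,0}$. This proves (ii), with
$M=1+|\partial_tK|+|\partial_t\ha|$.

\emph{Step 3: Lipschitz continuity.}
For spatial shifts, $v/\varepsilon$ converges uniformly to
$v_l:=w\,\partial_lu$. By \eqref{eq:shift}, its derivatives converge weakly in
$L^p_{\rm loc}$, and their limits have finite norm $\|\cdot\|_{p,0}$. Moreover,
$w(\bx)\Lambda(\bx',\ha(\bx))=O(\delta\omega)$, and
$\|\delta\omega\|_{p,0}=o(\varepsilon)$. Passing to the limit in
\eqref{eq:incr} gives
\[
 (\partial_t+\hL)v_l=-wJ_l+\bigl((\partial_t+\hL)w\bigr)\partial_lu
 +\sum_{k,n}\hc_{kn}\,\partial_kw\,\partial_n\partial_lu .
\]
The right side is bounded and $\beta$-H\"older for $\rho$, and
$v_l(T)\in C_b^{2+\beta}(\R^d)$. By (L2) and the uniqueness contained in (L3),
$v_l\in C^{2+\beta}$. Hence $K_{nl}=\partial_nv_l-\partial_nw\,\partial_lu$ is
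$\rho$-Lipschitz. By \eqref{eq:basic}, so is $\ha$. This proves (i).

\emph{Step 4: third derivatives.}
For spatial shifts we now have $\delta\lesssim\varepsilon$, so the right side of
\eqref{eq:z} is $O(\varepsilon)$. Applying (L3) to $\eta(z-z(T))$ gives
$\|D^2\eta z\|_{p,0}\lesssim\varepsilon\|\eta\|$. This proves (iii).
\end{proof}

\section{Proof of accumulated consistency}\label{app:cons}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
Fix a base point $(t_i,x_0)$, a test pair and a test kernel. For $i<j<N$ put
\[
 N_j=\int_{t_j}^{t_{j+1}}(s-t_i)^{-1/2}\,\Gamma_{s-t_i}M_\eta(s)(x_0)\dd s .
\]
Then $\sum_jN_j\lesssim1$ by \eqref{eq:holder}, and
$h\tau_j^{-1/2}\lesssim N_j$ because $M_\eta\ge1$. Contributions of size
$O(hN_j)$ to $\int k_j\,\eta r_j$ are therefore admissible.

We use the notation
\[
 \bx=(t_j,x),\quad a=\ha(\bx),\quad\kappa=\kappa_j(x),\quad
 \widehat\theta(x)=\theta^a(\bx),\quad\varsigma=s-t_j\in(0,h].
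\]
The function $\widehat\theta$ is Lipschitz, with
$|\widehat\theta|\lesssim\min\{1,\rho(\bx)\}$. Since $\rho(\bx)\ge\sqrt h$, we
have $\rho(s,y)\Gamma_\varsigma(y-x)\lesssim\rho(\bx)\Gamma_\varsigma(y-x)$.
Convolving the Gaussians in \eqref{eq:k} gives
\begin{equation}\label{eq:Nj}
 \int_{t_j}^{t_{j+1}}\!\!\int\bar k_j(x)\,\rho(\bx)^\nu\,
 \Gamma_{r-t_j}M_\eta(r)(x)\dd x\dd r\lesssim N_j .
\end{equation}

\emph{Step 1: decomposition.}
In \eqref{eq:R}, replace $P^a_{t_j,s}$ by $\Pi^\kappa_\varsigma$. By
Lemmas~\ref{lem:dens} and~\ref{lem:cancel}(i), this changes $\eta r_j(x)$ by
$O(h^2\rho(\bx)^\nu)$. That error is admissible by \eqref{eq:k}. By
\eqref{eq:split}, what remains is
$\int_{t_j}^{t_{j+1}}(\mathrm I+\mathrm{II}+\mathrm{III})\dd s$, where
\begin{gather*}
 \mathrm I=\Pi^\kappa_\varsigma\Theta^a(s)(x)-\Theta^a(\bx),\qquad
 \mathrm{II}=(\Pi^\kappa_\varsigma-\Pi^{c_0}_\varsigma)\chi(s)(x),\\
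 \mathrm{III}=\Pi^{c_0}_\varsigma\chi(s)(x)-\chi(\bx).
\end{gather*}

\emph{Step 2: the term $\mathrm I$.}
Keep $x$, and with it $a$ and $\kappa$, fixed. Let
$\cA=\partial_r+\frac12\kappa:D_y^2$ act in the variable $\by=(r,y)$. Duhamel's
formula reads
\[
 \mathrm I=\int_{t_j}^s\Pi^\kappa_{r-t_j}[\cA\Theta^a(r)](x)\dd r .
\]
By Proposition~\ref{prop:reg}(ii), $|\cA DU|\lesssim M_\eta$. The product rule
in \eqref{eq:Theta} gives, in the sense of distributions,
\[
 \cA\Theta^a=\operatorname{div}_y\bigl(\theta^a(\cA DU-\Xi_0)\bigr)
 +O(|a-a_0|M_\eta).
\]
Both formulas hold classically when $U$ is mollified in space. The resulting
integral identity passes to the limit by the H\"older inequality behind
\eqref{eq:holder}, because $D^3U$ and $\partial_tDU$ have finite norm
$\|\cdot\|_{p,0}$.

Next, $\cA DU-\Xi=\frac12(\kappa-\hc(\by)):D^2DU=O(\rho(\bx,\by)M_\eta)$, and
$\theta^a(\by)-\widehat\theta(x)=O(|a-a_0|\rho(\bx,\by))$. Therefore
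\[
 \theta^a(\cA DU-\Xi_0)(\by)=\widehat\theta(x)(\Xi(\by)-\Xi_0)
 +O\bigl(|a-a_0|\,\rho(\bx,\by)M_\eta(\by)\bigr).
\]
The factor $\rho(\bx,\by)$ compensates for the derivative that falls on the
Gaussian. Since $|a-a_0|\lesssim\rho(\bx)^\nu$, we obtain
\[
 \mathrm I=\int_{t_j}^s\widehat\theta(x):D\Pi^\kappa_{r-t_j}[\Xi(r)-\Xi_0](x)\dd r
 +O\Bigl(\rho(\bx)^\nu\int_{t_j}^s\Gamma_{r-t_j}M_\eta(r)(x)\dd r\Bigr).
\]
Integrate against $k_j$. The remainder gives $O(N_j)$ by \eqref{eq:Nj}. For the
main term, apply \eqref{eq:ibp1} with $\widetilde\kappa=\kappa_j$ and with $\cB$
a component of $\Pi^\kappa_{r-t_j}[\Xi(r)-\Xi_0]$. By
Lemma~\ref{lem:cancel}(iii), $|\cB|+|D_\kappa\cB|\lesssim\rho(\bx)^\nu$ for
almost every $r$. By \eqref{eq:k}, the main term then gives
$O(h\tau_j^{-1/2})$. After integration in $s$, the contribution of $\mathrm I$
is $O(hN_j)$.

\emph{Step 3: the term $\mathrm{II}$.}
Apply \eqref{eq:ibp2} with $\varphi=\chi(s)$. By Lemma~\ref{lem:cancel}(ii), for
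almost every $s$ the supremum there is at most
$C\Gamma_\varsigma|D\chi(s)|\lesssim\rho(\bx)^\nu\Gamma_\varsigma M_\eta(s)$. By
\eqref{eq:Nj}, the contribution of $\mathrm{II}$ is $O(hN_j)$.

\emph{Step 4: time increments of $\chi$.}
We claim that, for $t_j\le s\le t_{j+1}$,
\begin{equation}\label{eq:claim}
 \Bigl|\int k(s,x)\bigl(\chi(s,x)-\chi(t_j,x)\bigr)\dd x\Bigr|\lesssim N_j .
\end{equation}
Put $z=u(s)-u(t_j)$ and $m(x)=\int_{t_j}^{t_{j+1}}M(r,x)\dd r\ge h$. By
Proposition~\ref{prop:reg}(ii), $\|Dz\|\lesssim h$ and
$|w(\bx)D^2z(x)|\lesssim m(x)$ almost everywhere. Use \eqref{eq:split} with
$\by=(s,x)$, together with Lemma~\ref{lem:cancel}(i) and
$|\ha(s,x)-\ha(\bx)|\le m(x)$. This gives
\[
 \chi(s,x)-\chi(t_j,x)=-\widehat\theta(x):\eta D^2z(x)
 +O\bigl(\rho(\bx)^\nu m(x)\bigr).
\]
In this formula we may replace $\eta$ by
$\widetilde\eta(x)=\eta-\nu w(t_j,x)$, since the difference is covered by the
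remainder. By \eqref{eq:k}, the remainder contributes $O(N_j)$ to
\eqref{eq:claim}.

We have $\|\widetilde\eta\|\lesssim\rho(\bx)^\nu$ and
$\|D\widetilde\eta\|\lesssim\nu$. One integration by parts bounds the main term
by
\[
 \|Dz\|_\infty\int\bigl\|D\bigl(k(s)\,\widehat\theta\,\widetilde\eta\bigr)\bigr\|\dd x
 \lesssim h\int\rho^\nu\bigl(|k|+\rho|Dk|\bigr)(s,x)\dd x
 \lesssim h\tau_j^{-1/2}.
\]
This proves \eqref{eq:claim}.

\emph{Step 5: the term $\mathrm{III}$.}
Define $\Upsilon(s)=\int k(s,x)\chi(s,x)\dd x$ for $s\ge t_{i+1}$. By
\eqref{eq:k} and Lemma~\ref{lem:cancel}(ii), $|\Upsilon|\lesssim1$. Since
$\Pi^{c_0}_\varsigma k_j=k(s,\cdot)$, we have
\[
 \int k_j\,\mathrm{III}\dd x=\Upsilon(s)-\Upsilon(t_j).
\]
Expand $k(s,x)$ to second order in $s$ around $t_j$. By \eqref{eq:k} and
\eqref{eq:claim}, for $s\in[t_j,t_{j+1}]$,
\[
 \Upsilon(s)=\Upsilon(t_j)+(s-t_j)\int\partial_sk(t_j,x)\chi(t_j,x)\dd x
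 +O\bigl(h^2\tau_j^{-2}+N_j\bigr).
\]
The trapezoidal rule is exact on affine functions. Hence
\[
 \int_{t_j}^{t_{j+1}}\bigl(\Upsilon(s)-\Upsilon(t_j)\bigr)\dd s
 =\frac h2\bigl(\Upsilon(t_{j+1})-\Upsilon(t_j)\bigr)
 +O\bigl(h^3\tau_j^{-2}+hN_j\bigr).
\]
Summing over $j$ and collecting Steps 1--3, we find
\[
 \sum_{j=i+1}^{N-1}\int k_j\,\eta r_j\dd x
 =\frac h2\bigl(\Upsilon(T)-\Upsilon(t_{i+1})\bigr)
 +O\Bigl(h\sum_{n\ge1}n^{-2}+h\sum_jN_j\Bigr)=O(h).
\]
All constants are independent of the base point, the test pair and the test
kernel.
\end{proof}

\end{document}
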